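# The Price of Sample-Size Independence in Sparse and Low-Rank Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid stochastic gradient hard thresholding, due to Zhou, Yuan and Feng, competes with the best $k^*$-sparse point of a finite sum at a gradient cost independent of the sample size $n$ and the dimension $d$. In return, it relaxes the sparsity to a level $k$ that grows with the restricted condition number $\kappa$. We prove that such a relaxation is statistically necessary. For convex components under the same assumptions, no algorithm has this guarantee when $k$ is below a constant multiple of $\kappa k^*$, even with unlimited computation and full access to each component it reads. We also determine the cost of relaxing less. Suppose $k\ge9k^*$, $d\gtrsim k^2/k^*$, and the target accuracy is sufficiently high. Below the threshold, the optimal number of components read is the usual strongly convex count plus $\Theta(\kappa k^{*2}\log(d/k)/k)$, capped at $n$. A constant factor above the threshold, the extra term disappears. For $d\times d$ matrices under a rank constraint, the extra term is $\kappa k^{*2}d/k$, up to a logarithm in the upper bound. The upper bounds are information-theoretic.

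## 1 Introduction

Our subject is the finite-sum problem

$$
\min_x f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \text{s.t. }\ \|x\|_0\le k^*\ \text{ or }\ \mathsf{rank}(x)\le k^*. \tag{1}
$$

Let $x^*$ be a solution. An algorithm may return a point $\hat x$ of sparsity or rank $k\ge k^*$, and should achieve $\mathbb E f(\hat x)\le f(x^*)+\epsilon$. We call $m=k/k^*$ the *relaxation*.

Zhou, Yuan and Feng [1] study (1) under restricted $\rho$-strong convexity, restricted $\ell$-smoothness, and a bound $B$ on $\|\nabla f_i-\nabla f\|$. Put $\kappa=\ell/\rho$. Their HSG-HT method uses a number of component gradients independent of $n$ and $d$, provided $m=\Omega(\kappa^2)$. For quadratic losses, they also state an estimation guarantee with $m=\Omega(\kappa)$.

Relaxation is usually viewed as a way to avoid a combinatorial search. Indeed, with all $n$ components and unlimited time, $m=1$ suffices. We ask whether relaxation is also what pays for the independence of $n$. It is, and Table 1 gives the exchange rate.

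**Table 1:** Number of components read to reach accuracy $\epsilon$ in the sparse model with convex components. Here $N_0=B^2/(\rho\epsilon)\ge1$, $d\ge Ck^2/k^*$, and $c,C$ are absolute constants. The first row sums the batch sizes of [1, Theorem 2], with variance bound $B^2$ and without rounding.

| | Relaxation | Components read |
|---|---|---|
| HSG-HT [1] | $m\ge1+64\kappa^2$ | $O(\kappa^3N_0)$ |
| Best possible (Corollary 2) | $m\ge C\min\{\kappa,N_0\}$ | $\Theta(\min\{n,N_0\})$ |
| Best possible (Corollary 2) | $9\le m\le c\min\{\kappa,N_0\}$ | $\Theta\big(\min\big\{n,\ N_0+\frac{\min\{\kappa,N_0\}}{m}k^*\log\frac dk\big\}\big)$ |

**Relaxation in sparse optimization.** The $\kappa^2$ relaxation comes from Jain, Tewari and Kar [2]. Liu and Foygel Barber [3] showed that changing the thresholding operator does not improve it. Axiotis and Sviridenko [4, 5] reached $m=O(\kappa)$ for sparse vectors through adaptive regularization, and gave a matching obstruction for greedy-type methods. Barriers for particular algorithms, or for efficient ones, disappear under exhaustive search. Ours does not.

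**Sample complexity and aggregation.** Agarwal et al. [6] proved stochastic first-order lower bounds for functions with a sparse minimizer, without constraining the sparsity of the output. Yuan and Li [7] bounded the excess risk of hard thresholding against a sparse comparator. Their bounds grow with $k\log d$ unless a stability condition is added. In stochastic convex optimization, empirical risk minimization can need dimension-dependent sample sizes [8, 9], although other algorithms succeed on those instances. For squared loss, Audibert [10] and Gaïffas and Lecué [11] showed that combining two of $M$ candidates attains the rate $\log M/N$ from $N$ samples. To our knowledge, the trade-off between samples, relaxation and condition number has not been determined before.

**Overview of our approach.** For the lower bound, we attach a random sign to each member of an exponentially large dictionary of $k^*$-sparse points, in the spirit of Feldman [9]. We extend these signs to a convex function so that every $k$-sparse point is no better than a fixed mixture of dictionary elements. A good output must then identify a column of biased signs. The dictionary adapts the expander argument of Berinde et al. [12] to cover matrices too.

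For the upper bound, we refine Maurey's sparsification lemma [13]. The refined error shrinks with the information that one further sample carries about the target. We sum this information as in Russo and Van Roy [14], and pass from priors to worst-case instances as in Bubeck et al. [15].

**Highlight of results and contribution.**

*On the sparsity/low-rankness level.* In both models, a sample complexity independent of $n$ and $d$ at every accuracy is impossible for $m\le c\kappa$ and possible for $m\ge C\kappa$.

*On the cost of less relaxation.* Let $d\ge Ck$, $m\le c\kappa$ and $\epsilon\le B^2/\ell$. Every algorithm reads $\Omega(\min\{n,\kappa k^{*2}\log(d/k)/k\})$ components in the sparse model, and $\Omega(\min\{n,\kappa k^{*2}d/k\})$ in the low-rank model.

*On statistical estimation.* The obstruction also applies to estimating $x^*$ when the statistical error is zero. For $m\le\kappa/36$ and $d\ge2^nk^*$, half of the components do not suffice.

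## 2 Preliminaries

The ambient space $\mathcal X$ is $\mathbb R^d$ in the *sparse model* and $\mathbb R^{d\times d}$ in the *low-rank model*. We identify vectors with diagonal matrices, so that sparsity becomes rank, and call this common quantity the *level*. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms. Positive absolute constants $c,C$ may change from line to line.

We use the three assumptions of [1], with $s=2k+k^*$.

**Assumption 1** (Restricted strong convexity). For all $x$ and all $y$ of level at most $s$,
$$f(x+y)-f(x)-\langle\nabla f(x),y\rangle\ge\tfrac\rho2\|y\|^2.$$

**Assumption 2** (Restricted smoothness). For all $i$, all $x$ and all $y$ of level at most $s$,
$$f_i(x+y)-f_i(x)-\langle\nabla f_i(x),y\rangle\le\tfrac\ell2\|y\|^2.$$

**Assumption 3** (Bounded gradient deviation). For all $i$ and $x$, $\|\nabla f_i(x)-\nabla f(x)\|\le B$.

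Let $\mathcal P_n$ be the class of tuples $(f_1,\dots,f_n)$ of differentiable convex functions satisfying these assumptions.

**Definition 1** ($N$-sample algorithm and minimax error). An $N$-sample algorithm selects at most $N$ indices, possibly adaptively and at random. It receives the entire function $f_i$ for each selected index, and returns a point $\hat x$ of level at most $k$. We write
$$\mathcal E_n(N)=\inf_{\text{algorithms}}\ \sup_{\mathcal P_n}\ \mathbb E[f(\hat x)-f(x^*)],$$
and let $N_n(\epsilon)$ be the least $N\ge1$ with $\mathcal E_n(N)\le\epsilon$.

A method that makes $N$ incremental first-order oracle (IFO) calls reads at most $N$ components. Our lower bounds therefore apply to IFO complexity, with any number of hard thresholding operations. Finally, set

$$
H=\begin{cases}k^*\log(d/k)&\text{(sparse)},\\ k^*d&\text{(low-rank)},\end{cases}\qquad N_0=\frac{B^2}{\rho\epsilon},\qquad T=\frac{\min\{\kappa,N_0\}}{m}.
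$$

## 3 Limits of Sample-Size Independence

We first describe the hard instance, and then state lower bounds for the objective value and for estimation.

### 3.1 The Hard Instance

Lemma 1 in Appendix A supplies rank-$k^*$ orthogonal projectors $P_1,\dots,P_M$ with $\log M\ge cH$, any $O(m)$ of which overlap little. Put
$$v_j=P_j/\sqrt{k^*},\qquad u=I/\sqrt{k^*},\qquad A\nu=\sum_j\nu_jv_j,$$
and let $\mathcal S$ be the probability simplex in $\mathbb R^M$. For $\sigma\in\{\pm1\}^M$, define
$$g_\sigma(x)=\min_{\nu\in\mathcal S}\big\{\langle\sigma,\nu\rangle+20\sqrt m\,\|x-A\nu\|\big\}.$$
Given a radius $R$ and sign vectors $\sigma_1,\dots,\sigma_n$, let $a=BR/(40\sqrt m)$ and

$$
f_i(x)=\min_y\Big\{a\,g_{\sigma_i}(y/R)+\frac\ell4\|x-y\|^2\Big\}+12a\Big(1-\frac{\langle u,x\rangle}{R}\Big)+\frac\rho2\|x\|^2. \tag{2}
$$

The linear term rewards all dictionary elements equally. Its gradient grows with $d$, which Assumption 3 permits because the term is common to all components.

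### 3.2 Objective Value Analysis

**Theorem 1.** *In either model, suppose $d\ge Ck$ and $1\le N\le n/50$. Then*
$$\mathcal E_n(N)\ \ge\ \frac{B^2}{\rho}\max\Big\{\frac cN,\ \ \frac cm\min\Big\{1,\frac HN\Big\}-\frac1\kappa\Big\}.$$
*This holds even if every component is globally $\rho$-strongly convex and $\ell$-smooth.*

The proof is in Appendix B.1. The first term is the classical rate. The second shows that when $m\le c\kappa$, the error stays at least of order $B^2/(\rho m)$ for all $N\le\min\{H,n/50\}$. Appendix B.2 converts the theorem into a sample count.

**Corollary 1.** *In either model with $d\ge Ck$, we have $N_n(\epsilon)\ge c\min\{n,N_0\}$. If also $T\ge C$, then*
$$N_n(\epsilon)\ge c\min\{n,\ N_0+TH\}.$$

As $d$ grows, the last bound becomes $\Omega(n)$. Thus no method can extend the guarantee of [1, Theorem 2] to $k\le c\kappa k^*$.

### 3.3 Statistical Estimation Analysis

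Corollary 1 of [1] estimates $x^*$ to any accuracy, up to a statistical error that vanishes when $\nabla f(x^*)=0$. Its cost is again independent of $n$ and $d$. In the next result, $k$ matters only through the level $s$ at which the assumptions hold.

**Theorem 2.** *In either model, suppose $k\le\kappa k^*/36$ and $d\ge2^nk^*$. Consider any algorithm that reads at most $n/2$ components, with unconstrained output. There is an instance in $\mathcal P_n$ with $\nabla f_i(x^*)=0$ for all $i$ and $\|x^*\|=B/\ell$ on which*
$$\mathbb E\|\hat x-x^*\|\ge\|x^*\|/\sqrt2.$$

Appendix B.3 contains the proof. The instances behind the relaxation barrier in both theorems are non-quadratic, so that barrier is not asserted for the quadratic subclass.

## 4 Tightness via Sparse Aggregation

The next theorem, proved in Appendix C.1, shows that the dependence on $m$ and $\kappa$ in Theorem 1 is correct. We write $(t)_+=\max\{t,0\}$.

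**Theorem 3.** *Suppose $k\ge9k^*$ and $N\ge3$. Let $H'=k^*\log(ed/k^*)$ in the sparse model and $H'=k^*d\log N$ in the low-rank model. For every $n$,*
$$\mathcal E_n(N)\ \le\ \frac{B^2}{\rho}\Big[\frac CN+\Big(\frac Cm\min\Big\{1,\frac{H'}N\Big\}-\frac1\kappa\Big)_+\Big].$$

The algorithm comes from a minimax argument. We bound only the number of components it reads, and make no claim about its IFO calls or running time. The proof of the following consequence is in Appendix C.2.

**Corollary 2.** *In the sparse model, suppose $k\ge9k^*$, $d\ge Ck^2/k^*$ and $N_0\ge1$. Then*
$$N_n(\epsilon)=\begin{cases}\Theta(\min\{n,N_0\})&\text{if }T\le c,\\ \Theta(\min\{n,N_0+TH\})&\text{if }T\ge C.\end{cases}$$

Under these conditions the error also has an abrupt transition in $N$. Take $m\le c\min\{\kappa,H\}$ and $N\le n/50$. For $H\le N\le c\kappa H/m$, the minimax error has order $\frac Hm\cdot\frac{B^2}{\rho N}$. For $N\ge C\kappa H/m$, it has order $\frac{B^2}{\rho N}$. A constant-factor increase in the data therefore lowers the error by a factor of order $H/m$.

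## 5 Conclusions

Under the assumptions of [1] with convex components, relaxation of order $\kappa$ is necessary and sufficient for a sample complexity free of $n$ and $d$ at every accuracy. Below that level, the additional number of samples is inversely proportional to the relaxation. Our bounds match up to constants for high-dimensional sparse vectors, and up to a logarithm for matrices. The exact threshold constant and the removal of that logarithm remain open here.

## A Auxiliary Lemmas

All six lemmas are proved in Appendix D. The first three serve the lower bound.

**Lemma 1.** *If $d\ge Ck$, there are orthogonal projectors $P_1,\dots,P_M\in\mathcal X$ of rank $k^*$, with $M\ge16$ and $\log M\ge cH$, such that:*

1. *$\|\sum_j\beta_jP_j\|_*\ge\frac{k^*}2\|\beta\|_1$ whenever $\beta$ has at most $4m$ nonzero entries.*
2. *For each orthogonal projector $Q$ of rank at most $k$, at most $4m$ indices satisfy $\langle Q,P_j\rangle\ge k^*/2$.*

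**Lemma 2.** *With the notation of Section 3.1, every $x$ of level at most $k$ has a vector $\alpha(x)\in\mathcal S$ such that, for all $\nu\in\mathcal S$,*
$$\|\nu-\alpha(x)\|_1\le\Gamma_x(\nu):=12(1-\langle u,x\rangle)+20\sqrt m\,\|x-A\nu\|.$$

**Lemma 3.** *Let $M\ge16$ and $1\le N\le n/50$. There is a distribution of $\sigma_1,\dots,\sigma_n\in\{\pm1\}^M$, with average $\bar\sigma$, such that any procedure reading at most $N$ of them and returning $\alpha\in\mathcal S$ satisfies*
$$\mathbb E\big[\langle\bar\sigma,\alpha\rangle-\min_j\bar\sigma_j\big]\ge\tfrac18\sqrt{\min\{1,(\log M)/N\}}.$$

For the upper bound, consider a finitely supported random pair $(Y,Z)$, where $Y\in\mathcal X$ and $Z$ is a differentiable convex function. Let $p$ and $\mu$ be the law and mean of $Y$. Let $p_Z$ and $\mu_Z$ be their versions conditional on $Z$. Define
$$V=\mathbb E\|Y-\mu\|^2,\quad \delta=\mathbb E\|\mu_Z-\mu\|,\quad \psi(v)=\Big(1-\frac{p_Z(v)}{p(v)}\Big)_+,\quad \chi=\mathbb E\sum_vp(v)\psi(v)^2.$$
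The number $\chi\in[0,1]$ is the expected positive chi-squared divergence of [16].

**Lemma 4.** *Let $\bar f=\mathbb EZ$, and suppose $Z-\bar f$ is always $L$-Lipschitz. Let $\mathcal C_i$ be the set of convex combinations of at most $i$ values of $Y$. If $Z$ is always $\ell$-smooth along lines through two points of $\mathcal C_{3j}$, then*
$$\min_{\mathcal C_{3j}}\bar f\le\mathbb EZ(Y)+L\delta+\varepsilon_j,\qquad \varepsilon_j:=\min\Big\{13L\sqrt{V\chi/j},\ 43\,\ell V\chi/j\Big\}.$$

A *family* is a finite set $\Theta\subset\mathcal P_n$ whose objectives $f_\theta$ differ pairwise by $2B$-Lipschitz functions, together with a *target* $Y_\theta$ of level at most $k^*$ for each $\theta$. Let $\mathcal D_i$ be the set of convex combinations of at most $i$ targets. Fix an integer $\bar m\ge9$ such that all points of $\mathcal D_{\bar m}$ have level at most $k$. For a distribution $\pi$ on $\Theta$, put
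$$G(\pi)=\min_{x\in\mathcal D_{\bar m}}\mathbb E_{\theta\sim\pi}[f_\theta(x)-f_\theta(Y_\theta)].$$
As a minimum of linear functions, $G$ is concave in $\pi$.

**Lemma 5.** *Let $\theta\sim\pi$, let $Y=Y_\theta$, and let $Z$ be a uniformly random component of instance $\theta$. Then*
$$G(\pi)\le3B\delta-\frac\rho{16}V+\frac{CB^2\chi}{\rho\bar m}\,\mathbf 1\{\kappa\chi>c\bar m\}.$$

**Lemma 6.** *Suppose the targets take at most $M$ values, and put $h=\min\{1,(\log M)/N\}$. For any prior on $\Theta$, the posterior $\pi_N$ after $N$ independent uniformly random components satisfies*
$$\mathbb EG(\pi_N)\le\frac{CB^2}\rho\Big[\frac1N+\frac h{\bar m}\,\mathbf 1\{\kappa h>c\bar m\}\Big].$$

## B Proofs for Section 3

### B.1 Proof of Theorem 1

We start with the second term. It is negative for $\kappa<2$ once $c\le1/2$, so assume $\kappa\ge2$.

The function $x\mapsto a\,g_\sigma(x/R)$ is convex and $B/2$-Lipschitz. The first term of (2) is its Moreau envelope. That envelope is convex, $B/2$-Lipschitz and $\ell/2$-smooth, and it lies between $a\,g_\sigma(x/R)-B^2/(4\ell)$ and $a\,g_\sigma(x/R)$. Hence each $f_i$ is $\rho$-strongly convex and $\ell$-smooth, and Assumption 3 holds.

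We have $\langle u,v_j\rangle=\|v_j\|=1$, and $g_\sigma(v_j)$ is at most the $j$-th entry of $\sigma$. Therefore
$$f(x^*)\le\min_jf(Rv_j)\le a\min_j\bar\sigma_j+\rho R^2/2.$$
For $x$ of level at most $k$, Lemma 2 gives
$$g_\sigma(x)+12(1-\langle u,x\rangle)=\min_{\nu\in\mathcal S}\{\langle\sigma,\nu\rangle+\Gamma_x(\nu)\}\ge\langle\sigma,\alpha(x)\rangle.$$
The vector $\alpha(x)$ does not depend on $\sigma$. Averaging over the components yields
$$f(\hat x)-f(x^*)\ge a\big(\langle\bar\sigma,\alpha(\hat x/R)\rangle-\min_j\bar\sigma_j\big)-\frac{\rho R^2}2-\frac{B^2}{4\ell}.$$

Draw the signs as in Lemma 3, and put $h=\min\{1,(\log M)/N\}\ge c\min\{1,H/N\}$. Since $f_i$ is determined by $\sigma_i$, that lemma bounds the expected error below by
$$\frac{BR\sqrt h}{320\sqrt m}-\frac{\rho R^2}2-\frac{B^2}{4\ell}.$$
The choice $R=B\sqrt{h/m}/(320\rho)$ gives the second term.

For the first term, fix a unit-norm $v$ of level one. Let $f_i(x)=\frac\rho2\|x\|^2-B\xi_i\langle v,x\rangle$, where $q$ is uniform on $[0,1]$ and the $\xi_i$ are independent Bernoulli$(q)$ given $q$. The error equals $\frac\rho2\|\hat x-B\bar\xi v/\rho\|^2$. After $N$ distinct components, the expected posterior variance of $q$ is $1/(6(N+2))$. The posterior variance of $\bar\xi$ is at least $(1-N/n)^2$ times that of $q$. The expected error is thus at least $cB^2/(\rho N)$. ∎

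### B.2 Proof of Corollary 1

Suppose $N\le n/50$ and $\mathcal E_n(N)\le\epsilon$. Theorem 1 gives $N\ge cN_0$ and
$$c\min\{1,H/N\}\le m(1/\kappa+1/N_0)\le2/T.$$
If $T>2/c$, this forces $N\ge cTH/2$. ∎

### B.3 Proof of Theorem 2

Let $R=B/\ell$ and $M=\binom n{\lceil n/2\rceil}+1\le2^n$. Take $v_j=P_j/\sqrt{k^*}$, where $P_1,\dots,P_M$ are now diagonal rank-$k^*$ projectors with disjoint supports. Let $S_1,\dots,S_M$ list the empty set and all $\lceil n/2\rceil$-subsets of $[n]$ in uniformly random order. Write $v^*$ for the $v_j$ with $S_j=\emptyset$.

Let $Q_i$ be the orthogonal projection of $\mathcal X$ onto $\operatorname{span}\{v_j:i\notin S_j\}$, and let $K_i$ be the centered ball of radius $R$ in that span. Define
$$f_i(x)=\frac\ell4\operatorname{dist}(x,K_i)^2+\rho(\langle u,x\rangle-R)^2.$$
These functions are convex and nonnegative, and they vanish at $x^*=Rv^*$. The first term has gradient $\frac\ell2(x-\operatorname{proj}_{K_i}x)$, so Assumption 3 holds.

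For every $y$ we have $\langle u,y\rangle^2\le\mathsf{rank}(y)\|y\|^2/k^*$. Since $s\le3k$, the restricted smoothness constant is at most $\ell/2+6m\rho\le\ell$.

To verify Assumption 1, write a direction of level at most $s$ as $y=tv^*+y_\perp$, with $y_\perp$ orthogonal to $v^*$. Note that
$$\operatorname{dist}(x,K_i)^2=\|(I-Q_i)x\|^2+(\|Q_ix\|-R)_+^2,$$
where the last term is convex. Every nonempty $S_j$ has at least $n/2$ elements, so $\frac1n\sum_i\|(I-Q_i)y\|^2\ge\frac12\|y_\perp\|^2$. The left side of Assumption 1 is therefore at least $\frac\ell8\|y_\perp\|^2+\rho\langle u,y\rangle^2$.

Also $t=\langle u,y\rangle-\langle u,y_\perp\rangle$, and $y_\perp$ has level at most $4k$. Hence
$$\tfrac\rho2\|y\|^2\le\rho\langle u,y\rangle^2+\tfrac\rho2(8m+1)\|y_\perp\|^2.$$
Assumption 1 follows from $\kappa\ge36m$. It also makes $x^*$ the unique solution of (1).

Let $\mathcal I$ be the set of indices read. Even given every $S_j\cap\mathcal I$, the point $x^*$ is uniform among those $Rv_j$ with $S_j\cap\mathcal I=\emptyset$. There are at least two such points, because $|\mathcal I|\le n/2$. Their pairwise distances are $\sqrt2R$, so the triangle inequality gives $\mathbb E\|\hat x-x^*\|\ge R/\sqrt2$. ∎

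## C Proofs for Section 4

### C.1 Proof of Theorem 3

We first prove the bound on average over an arbitrary finitely supported prior on $\mathcal P_n$. Fix a solution $x^*_\theta$ for each instance. Read one random component and condition on it. By Assumption 3, the remaining objectives differ pairwise by $2B$-Lipschitz functions. Put $N'=\lfloor(N-1)/2\rfloor\ge N/4$.

*Sparse model.* Let $U_\theta$ be a set of $k^*$ coordinates containing the support of $x^*_\theta$. For each $U$, consider the family $\{\theta:U_\theta=U\}$ with targets $x^*_\theta$. All convex combinations of these targets are supported in $U$. We may therefore take $\bar m$ so large that the indicator in Lemma 6 vanishes.

Using the same $N'$ samples for every $U$, that lemma gives points $y_U$, supported in $U$, with
$$\mathbb E[f_\theta(y_{U_\theta})-f_\theta(x^*_\theta)]\le CB^2/(\rho N).$$
Here we set $y_U=0$ if the samples are impossible under $U_\theta=U$.

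Condition on these samples. Apply Lemma 6 to $N'$ new samples, with targets $y_{U_\theta}$, $M=\binom d{k^*}$ and $\bar m=\lfloor m\rfloor$.

*Low-rank model.* Optimality of $x^*_{\theta'}$ for $f_{\theta'}$ implies
$$f_\theta(x^*_{\theta'})-f_\theta(x^*_\theta)\le2B\|x^*_{\theta'}-x^*_\theta\|. \tag{3}$$
Let $D$ be the diameter of the set of solutions. If $D\ge16B/\rho$, return the midpoint of two solutions at distance $D$. By (3) and Assumption 1, its error on every remaining instance is at most $2BD-\rho D^2/8\le0$.

Otherwise, choose a maximal $B/(\rho N)$-separated set of solutions, and let $Y_\theta$ be its point nearest to $x^*_\theta$. By (3), using these targets costs at most $2B^2/(\rho N)$.

To count the targets, note that a matrix of rank at most $r$ and norm at most one factors as $X_1X_2^\top$, with $X_1,X_2\in\mathbb R^{d\times r}$, $\|X_1\|_{\rm op}\le1$ and $\|X_2\|\le1$. Volumetric nets of the two factors give a $\zeta$-net of size $(6/\zeta)^{2dr}$ for $\zeta\le1$. After translation by one solution, the targets have rank at most $2k^*$ and norm at most $16B/\rho$. Hence $\log M\le Ck^*d\log N$. Apply Lemma 6 with $N'$ samples and $\bar m=\lfloor m\rfloor$.

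*The average bound.* In both models, with $h=\min\{1,H'/N\}$, the average error is at most
$$\frac{CB^2}\rho\Big[\frac1N+\frac hm\mathbf 1\{\kappa h>cm\}\Big].$$
When the indicator is one, $Ch/m\le(C+1/c)h/m-1/\kappa$. This gives the stated form.

*From priors to all instances.* Let a rule assign to each possible list of samples $(Z_1,\dots,Z_N)$ a probability measure on the compact set
$$\{x:\ \mathsf{rank}(x)\le k,\ \ \|x\|\le2(\|\nabla Z_1(0)\|+B)/\rho\}.$$
The norm restriction loses nothing. By Assumptions 1 and 3, any point of level at most $k$ outside this ball is worse than $0$ on every consistent instance.

The rules form a convex set, which is compact in the product of the weak topologies. The expected error on one instance is affine and continuous in the rule, because it involves finitely many lists. For any finite set of instances, the minimax theorem and the average bound give one rule that satisfies the bound on all of them. The finite intersection property then gives one rule for all of $\mathcal P_n$. ∎

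### C.2 Proof of Corollary 2

The lower bounds are Corollary 1. Reading all $n$ components gives zero error. Otherwise, by Theorem 3, it suffices that $N\ge CN_0$ and $C\min\{1,H'/N\}\le1/T$. The second condition is automatic when $T\le c$, and holds for $N\ge CTH'$ in general. Finally, $H'\le3H$ when $d\ge Ck^2/k^*$. ∎

## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

Let $P$ be uniform among the rank-$k^*$ orthogonal projectors in $\mathcal X$. Put $\eta=1/64$. Let $\lambda=\log(d/k)$ in the sparse model and $\lambda=d/8$ in the low-rank model. We claim that every fixed orthogonal projector $\Pi\in\mathcal X$ of rank $r\le5k$ satisfies
$$\mathbb Ee^{\lambda\langle P,\Pi\rangle}\le e^{\eta\lambda k^*/2}. \tag{4}$$

In the sparse model, sampling without replacement has no larger exponential moments than sampling with replacement [17, Theorem 4]. The left side of (4) is thus at most $(1+e^\lambda r/d)^{k^*}\le e^{5k^*}$.

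In the low-rank model, generate an orthonormal basis of the range of $P$ one vector at a time. Each new vector $w$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. Let $z$ be standard Gaussian in that subspace. Jensen's inequality over its radius gives, conditionally on the earlier vectors,
$$\mathbb Ee^{\lambda w^\top\Pi w}\le\mathbb Ee^{(\lambda/d')z^\top\Pi z}\le(1-2\lambda/d')^{-r/2}\le2^{r/2}.$$
The left side of (4) is therefore at most $e^{2kk^*}$. In both models, (4) follows from $d\ge Ck$.

Draw $M=\lfloor e^{\eta\lambda k^*/2}/3\rfloor$ independent projectors, and let $J=\lfloor4m\rfloor+1\le5m$. For $C$ large, $M\ge16$ and $\log M\ge cH$. Consider an ordered list $P_{(1)},\dots,P_{(j)}$ with distinct indices and $j\le J$. Let $\Pi_i$ project onto the sum of the ranges of its first $i-1$ members. By (4) and Markov's inequality,
$$\sum_{i\le j}\langle P_{(i)},\Pi_i\rangle\le\eta jk^*$$
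fails with probability at most $(3M)^{-j}$. There are at most $M^j$ lists of length $j$, so some outcome satisfies this inequality for all lists. Fix that outcome.

The matrices $R_i=(I-\Pi_i)P_{(i)}(I-\Pi_i)$ satisfy $0\preceq R_i\preceq I$ and have mutually orthogonal ranges. Moreover,
$$\|P_{(i)}-R_i\|_*\le2\|\Pi_iP_{(i)}\|_*\le2\sqrt{k^*\langle P_{(i)},\Pi_i\rangle}.$$
By Cauchy–Schwarz, every list satisfies
$$\sum_{i\le j}\|P_{(i)}-R_i\|_*\le jk^*/4. \tag{5}$$

For part 1, order the nonzero coefficients by decreasing absolute value. Summation by parts, with (5) applied to each prefix, gives $\sum_i|\beta_i|\,\|P_{(i)}-R_i\|_*\le k^*\|\beta\|_1/4$. Orthogonality gives $\|\sum_i\beta_iR_i\|_*=\sum_i|\beta_i|\,\|R_i\|_*\ge\frac34k^*\|\beta\|_1$. Subtracting proves part 1.

For part 2, suppose $J$ indices satisfy $\langle Q,P_j\rangle\ge k^*/2$. Since $\sum_iR_i\preceq I$, (5) gives $Jk^*/2\le k+Jk^*/4$. This contradicts $J>4m$. ∎

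### D.2 Proof of Lemma 2

Let $Q$ project onto the column space of $x$. Then $\langle u,x\rangle=\langle Q,x\rangle/\sqrt{k^*}$ and $\|Q\|\le\sqrt k$. Let $\mathcal L=\{j:\langle Q,P_j\rangle<k^*/2\}$. For $\nu\in\mathcal S$,
$$\tfrac12\nu(\mathcal L)\le1-\frac{\langle Q,A\nu\rangle}{\sqrt{k^*}}\le1-\langle u,x\rangle+\sqrt m\,\|x-A\nu\|. \tag{6}$$

For $\nu,\nu'\in\mathcal S$, write $\nu-\nu'=\beta+\beta'$, with $\beta'$ supported in $\mathcal L$ and $\beta$ outside it. By Lemma 1, $\beta$ has at most $4m$ nonzero entries. Let $W=\operatorname{sign}(A\beta)/\sqrt{k^*}$, where the sign acts on eigenvalues. Then $\|W\|\le2\sqrt m$ and $|\langle W,v_j\rangle|\le1$ for all $j$. By Lemma 1,
$$\tfrac12\|\beta\|_1\le\langle W,A\beta\rangle\le2\sqrt m\,\|A\nu-A\nu'\|+\|\beta'\|_1.$$
Combining this with (6) gives
$$\|\nu-\nu'\|_1\le4\sqrt m\,\|A\nu-A\nu'\|+3\nu(\mathcal L)+3\nu'(\mathcal L)\le\tfrac12\big(\Gamma_x(\nu)+\Gamma_x(\nu')\big).$$
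Take $\alpha(x)$ to be the least-norm minimizer of $\Gamma_x$ on $\mathcal S$. ∎

### D.3 Proof of Lemma 3

Let $b=\min\{\frac12,\frac14\sqrt{(\log M)/N}\}$, and choose $U$ uniformly from $[M]$. Given $U$, let all signs $\sigma_{ij}$ be independent, with mean $-b$ in column $U$ and mean zero elsewhere. Then $\mathbb E\min_j\bar\sigma_j\le-b$.

The rows are independent and identically distributed given $U$, so we may assume the procedure reads the first $N$. Each row has relative entropy at most $b^2$ from the uniform law. The information obtained about $U$ is thus at most $Nb^2$. Fano's inequality, applied to an index drawn from $\alpha$, gives
$$\mathbb E\alpha_U\le\frac{Nb^2+\log2}{\log M}\le\frac5{16}.$$
The sub-Gaussian maximal inequality gives
$$\mathbb E\max_j\Big(-\sum_{i\le N}\sigma_{ij}\Big)\le\min\{N,\ Nb+\sqrt{2N\log M}\}\le7Nb.$$
Separating read and unread rows, $\mathbb E\langle\bar\sigma,\alpha\rangle\ge-7Nb/n-5b/16\ge-b/2$. The expected gap is at least $b/2$, which proves the claim. ∎

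### D.4 Proof of Lemma 4

If $\chi=0$, then $Y$ and $Z$ are independent and the claim is immediate. Assume $\chi>0$, and hence $V>0$.

*The first bound.* Translate and rescale so that $\mu=0$ and $V=1$. Put $\Delta(x)=(Z-\bar f)(x)-(Z-\bar f)(0)$ and $\omega(v)=1+\|v\|^2$. Write $\mathbf 1_v$ for the point mass at $v$, and $|\nu|$ for the total mass of a measure $\nu$.

We use two-sample importance weights as in [18]. Independently of $Z$, draw $j$ points from $p$ and $j$ points from the distribution $p(v)\|v\|^2$. Call them $v_1,\dots,v_{2j}$, and let
$$\nu=\frac1j\sum_{i\le2j}\frac{\mathbf 1_{v_i}}{\omega(v_i)}.$$
Then $\mathbb E\nu=p$. By Jensen's inequality, the barycenter $\bar v$ of $\nu$ satisfies
$$\|\bar v\|^2\le\frac2{|\nu|}\le\frac2j\sum_{i\le j}\omega(v_i),\qquad\text{so}\qquad\mathbb E\|\bar v\|^2\le4.$$

Given $Z$, let $q=(p_Z-p)_+$ and $w=\sum_vq(v)\sqrt{\omega(v)}$. Draw $y_1,\dots,y_j$ independently from $q\sqrt\omega/w$, and define
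$$\nu'=(1-\psi)\nu+\frac wj\sum_{i\le j}\frac{\mathbf 1_{y_i}}{\sqrt{\omega(y_i)}},$$
omitting the sum when $w=0$. Then $\mathbb E[\nu'\mid Z]=p_Z$. The barycenter $\bar v'$ of $\nu'$ lies in $\mathcal C_{3j}$, where we set $\bar v'=\bar v$ if $\nu'=0$. Since $\bar f+\Delta$ is convex and $\mathbb E|\nu'|=1$,
$$\mathbb EZ(Y)=\mathbb E\sum_v\nu'(v)(\bar f+\Delta)(v)\ge\min_{\mathcal C_{3j}}\bar f+\mathbb E\big[|\nu'|\Delta(\bar v')\big]. \tag{7}$$

By independence, $\mathbb E[|\nu|\Delta(\bar v)]=0$. Let $(\xi_1,\xi_2)=\sum_v(\nu'-\nu)(v)\,(v,1)$. The identity $|\nu'|(\bar v'-\bar v)=\xi_1-\xi_2\bar v$ implies
$$\big||\nu'|\Delta(\bar v')-|\nu|\Delta(\bar v)\big|\le L\|\xi_1\|+2L|\xi_2|\,\|\bar v\|. \tag{8}$$

Given $Z$, the pair $(\xi_1,\xi_2)$ is a sum of $3j$ independent terms. Its mean is $(\mu_Z,0)$ and its total variance is at most
$$\varsigma^2:=\frac1j\Big(\sum_vp(v)\psi(v)^2+w^2\Big).$$
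By Cauchy–Schwarz, the right side of (8) has conditional expectation at most $L\|\mu_Z\|+5L\varsigma$.

Since $\mathbb Ep_Z=p$, we have $\mathbb Eq(v)=p(v)\mathbb E\psi(v)$, and Cauchy–Schwarz gives $\mathbb Ew\le\sqrt{2\chi}$. Thus $\mathbb E\varsigma\le(1+\sqrt2)\sqrt{\chi/j}$. Substituting into (7) proves the first bound.

*The second bound.* We use a regularized form of greedy approximation [19]. Let $F=\mathbb EZ(Y)+L\delta$. We may assume $\bar f>F$ on $\mathcal C_{3j}$. For $\gamma>0$, put
$$r(x)=\gamma\,\mathbb E\|Y-x\|^2,\qquad g=\bar f-F+r,\qquad a_i(\gamma)=\min_{\mathcal C_i}g.$$
For $i\le3j$, the numbers $a_i(\gamma)$ are positive, nonincreasing in $i$ and nondecreasing in $\gamma$.

Fix $i<3j$ and a minimizer $x\in\mathcal C_i$, and let $\lambda=a_i-a_{i+1}$. For a value $v$ of $Y$, set
$$\phi(t)=g(x+t(v-x)),\qquad z(t)=Z(x+t(v-x)).$$
Then $\phi(1)\ge\phi(0)$, and $\phi\ge\phi(0)-\lambda$ on $[0,1]$. Let $t$ be the largest number in $[0,1]$ with $\phi(t)\le\phi(0)$. Necessarily $\phi(t)=\phi(0)$. Define
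$$b_Z(v)=\frac{z(t)-z(0)}t-z'(0),$$
with $b_Z(v)=0$ if $t=0$. We need three facts about this quantity.

First, convexity of $z$ gives $0\le b_Z(v)\le z'(t)-z'(0)$ and
$$Z(v)\ge Z(x)+\langle\nabla Z(x),v-x\rangle+b_Z(v). \tag{9}$$

Second,
$$\langle\nabla\bar f(x),v-x\rangle+\mathbb Eb_Z(v)+r(v)-r(x)\ge0. \tag{10}$$
By convexity of $r$, the left side is at least $(\phi(t)-\phi(0))/t=0$ when $t>0$, and at least $\phi'(0)\ge0$ when $t=0$.

Third, $z$ is convex and $\beta$-smooth with $\beta=\ell\|v-x\|^2$. The co-coercivity inequality, applied between $t/2$ and each endpoint, gives
$$(z'(t)-z'(0))^2\le4\beta\,[z(0)+z(t)-2z(t/2)].$$
The bracket has expectation at most $\phi(0)+\phi(t)-2\phi(t/2)\le2\lambda$. Hence
$$\mathbb Eb_Z(v)^2\le8\ell\lambda\|v-x\|^2. \tag{11}$$

Now take the expectation of (9) at $v=Y$. The Lipschitz hypothesis gives
$$\mathbb E\langle\nabla Z(x),Y-x\rangle\ge\langle\nabla\bar f(x),\mu-x\rangle-L\delta.$$
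Since $p_Z\ge(1-\psi)p$ and $b_Z\ge0$, Cauchy–Schwarz and (11) give
$$\mathbb Eb_Z(Y)\ge\sum_vp(v)\mathbb Eb_Z(v)-\sqrt{8\ell\chi\lambda\,r(x)/\gamma}.$$
Combine these with (10), $\mathbb Er(Y)=2\gamma V$ and $r(x)\le a_i$. We obtain
$$a_i\le2\gamma V+\sqrt{8\ell\chi(a_i-a_{i+1})a_i/\gamma}.$$
Consequently,
$$a_i(\gamma)>4\gamma V\quad\Longrightarrow\quad a_{i+1}(\gamma)\le\Big(1-\frac\gamma{32\ell\chi}\Big)a_i(\gamma). \tag{12}$$

Let $\gamma_i=32\ell\chi/i$. We have $a_1(\gamma_1)\le4\gamma_1V$, since otherwise (12) would give $a_2(\gamma_1)\le0$. By induction, (12) and monotonicity,
$$a_{i+1}(\gamma_{i+1})\le\max\Big\{4\gamma_{i+1}V,\ \frac i{i+1}a_i(\gamma_i)\Big\}\le4\gamma_{i+1}V.$$
At index $3j$, this yields $\min_{\mathcal C_{3j}}\bar f-F\le128\,\ell V\chi/(3j)$. ∎

### D.5 Proof of Lemma 5

The function $Z-\bar f=(Z-f_\theta)+(f_\theta-\bar f)$ is $3B$-Lipschitz. Assumptions 1 and 2 hold along lines through two points of $\mathcal D_{\bar m}$. We may therefore use Lemma 4 with $L=3B$.

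Let $m_i=3(2^{i+1}-1)$. For $m_i\le\bar m$, put $G_i=\min_{\mathcal D_{m_i}}\bar f-\mathbb Ef_\theta(Y)$. Lemma 4 gives $G_0\le3B\delta+\varepsilon_1$.

For $i\ge1$, let $x_0$ attain $G_{i-1}$ and set $Y'=\frac14x_0+\frac34Y$. Assumption 1 gives
$$\mathbb EZ(Y')=\mathbb Ef_\theta(Y')\le\tfrac14\bar f(x_0)+\tfrac34\mathbb Ef_\theta(Y)-\tfrac{3\rho}{32}V.$$
The pair $(Y',Z)$ has parameters $\frac9{16}V$, $\frac34\delta$ and $\chi$. Convex combinations of $3\cdot2^i$ values of $Y'$ lie in $\mathcal D_{m_i}$. Lemma 4 with $j=2^i$ thus yields
$$G_i\le\tfrac14G_{i-1}+\tfrac34(3B\delta+\varepsilon_{2^i})-\tfrac{3\rho}{32}V.$$
Since $\varepsilon_j\le2\varepsilon_{2j}$, induction gives $G_i\le3B\delta+\frac32\varepsilon_{2^i}-\frac{3\rho}{32}V$ for $i\ge1$.

Take the largest $i$ with $m_i\le\bar m$. Then $i\ge1$ and $2^i>\bar m/12$, so
$$\tfrac32\varepsilon_{2^i}\le C\min\Big\{B\sqrt{\frac{V\chi}{\bar m}},\ \frac{\ell V\chi}{\bar m}\Big\}.$$
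If $\kappa\chi\le c\bar m$, the right side is at most $\rho V/32$. In all cases, it is at most $\rho V/32+CB^2\chi/(\rho\bar m)$. ∎

### D.6 Proof of Lemma 6

Rescale so that $B=\rho=1$, and call the samples $Z_1,\dots,Z_N$. Fix $\tau>0$ such that the event $\mathcal A=\{G(\pi_N)>\tau\}$ has positive probability. As in [20], we condition on this event. Let
$$\widetilde{\mathbb P}=\mathbb P(\,\cdot\mid\mathcal A),\qquad \Lambda=\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=\log\frac1{\mathbb P(\mathcal A)}.$$

Let $\tilde\pi_t$ be the law of $\theta$ given $Z_1,\dots,Z_t$ under $\widetilde{\mathbb P}$. It is an average of posteriors $\pi_N$ over outcomes in $\mathcal A$. By concavity, $G(\tilde\pi_t)>\tau$ for every $t$. Let $V_t,\delta_t,\chi_t$ be the quantities in Lemma 5 for $\tilde\pi_t$. They refer to a fresh uniform component $Z$.

Under $\widetilde{\mathbb P}$, conditionally on $Z_1,\dots,Z_t$, define three further quantities:

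- $I_t$ is the mutual information between $Y=Y_\theta$ and $Z_{t+1}$.
- $D_t$ is the total variance of $\widetilde{\mathbb E}[Y\mid Z_1,\dots,Z_{t+1}]$.
- $K_t$ is the relative entropy of the law of $(\theta,Z_{t+1})$ from that of $(\theta,Z)$.

The chain rules and the law of total variance give
$$\sum_{t<N}\widetilde{\mathbb E}I_t\le\log M,\qquad\sum_{t<N}\widetilde{\mathbb E}K_t\le\Lambda,\qquad\widetilde{\mathbb E}[V_{t+1}\mid Z_1,\dots,Z_t]=V_t-D_t. \tag{13}$$

*Comparing the fresh sample with the next one.* Let $P^0$ and $P^1$ be the conditional laws of $(Y,Z)$ and $(Y,Z_{t+1})$. They have the same $Y$-marginal. Let $Q^0$ and $Q^1$ be the products of their marginals. The Hellinger distance $\mathsf d(P,Q)=\|\sqrt P-\sqrt Q\|_2$ satisfies $\mathsf d^2\le\mathrm{KL}$ and decreases under marginalization. Hence
$$\mathsf d(P^0,P^1)\le\sqrt{K_t},\qquad \mathsf d(Q^0,Q^1)\le\sqrt{K_t},\qquad \mathsf d(P^1,Q^1)\le\sqrt{I_t}.$$
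It follows that
$$\chi_t=\sum\frac{(Q^0-P^0)_+^2}{Q^0}\le4\,\mathsf d(P^0,Q^0)^2\le20(I_t+K_t). \tag{14}$$

Next, $\delta_t=\sum_z\|\sum_vP^0(v,z)(v-\mu_t)\|$, where $\mu_t$ is the mean of $Y$ under $\tilde\pi_t$. The same expression with $P^1$ is at most $\sqrt{D_t}$. By Cauchy–Schwarz, $\sum|P^0-P^1|\,\|v-\mu_t\|\le2\,\mathsf d(P^0,P^1)\sqrt{V_t}$. Thus
$$\delta_t\le\sqrt{D_t}+2\sqrt{K_tV_t}. \tag{15}$$

*Counting the steps.* Put $\chi^\circ=c_0\bar m\max\{1/\kappa,\tau\}$ for a small absolute constant $c_0$. By (13) and (14), the expected number of $t<N$ with $\chi_t>\chi^\circ$ is at most $20(\log M+\Lambda)/\chi^\circ$. That number is zero if $\chi^\circ\ge1$.

When $\chi_t\le\chi^\circ$, the last term in Lemma 5 is at most $\tau/2$. Then $G(\tilde\pi_t)>\tau$ forces $\delta_t\ge(V_t+\tau)/48$. By (15),
$$1\le C\Big[\frac{D_t}{(V_t+\tau)^2}+\frac{K_t}\tau\Big].$$
By (13) and convexity, $1/(V_t+\tau)$ increases in conditional expectation by at least $D_t/(V_t+\tau)^2$ at every step. It never exceeds $1/\tau$. The expected number of steps with $\chi_t\le\chi^\circ$ is therefore at most $C(1+\Lambda)/\tau$.

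Adding the two counts and using $\chi^\circ\ge c_0\tau$, we obtain
$$N\le\frac{C(1+\Lambda)}\tau+\frac{20\log M}{\chi^\circ}\,\mathbf 1\{\chi^\circ<1\}. \tag{16}$$

*Integrating the tail.* Let $\tau_0=0$ if $40\kappa h\le c_0\bar m$, and $\tau_0=40h/(c_0\bar m)$ otherwise. For $\tau>\tau_0$ we have $\chi^\circ\ge40h$, so the last term of (16) is at most $N/2$. Hence
$$\mathbb P\big(G(\pi_N)>\tau\big)=e^{-\Lambda}\le e^{1-cN\tau}\qquad(\tau>\tau_0).$$
Integration gives $\mathbb EG(\pi_N)\le\tau_0+C/N$, as required. ∎
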